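# The Iteration Complexity of Networked Top-$k$ Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many data selection tasks reduce to finding the $k$-th largest of $n$ scores held by the agents of a network. If the weight matrix has spectral gap $\gamma$, averages can be computed in $\tau=\Theta(\gamma^{-1/2}\log n)$ iterations. For selection, the guarantee of smoothed quantile estimation exceeds $\tau$ by a polynomial in $n$, and that of the best tree-based method exceeds it by a factor $\log_\tau n$. We give an exact randomized method that reduces this factor to $\log(2+\log_\tau n)$, after a distributed set-up that does not depend on the scores. We prove a matching lower bound for $n^{-1/2}\le\gamma\le\log^{-5}n$. With no set-up, we obtain the factor $\sqrt{\log n}$ for scores on a grid of polynomial size, and $O(\log n)$ iterations for arbitrary scores when the gap is constant.

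## I. Introduction

Sensor networks and distributed learning systems often produce more data than they can upload. A common remedy is to score each data point and transmit only the $k$ best. Without a server, the agents must find the cut-off themselves.

We study this task in the setting of Zhang and Vasconcelos [1]. Each of $n$ agents holds a score and communicates only with its neighbors, and every agent must learn the $k$-th largest score $\theta_k$. Connectivity is measured by $\gamma=1-\sigma_2(W)$, where $\sigma_2(W)$ is the second largest singular value of the weight matrix.

### A. Motivation

The main theorem of [1] analyzes EXTRA on a smoothed pinball loss. For bounded scores, all agents come within $\Delta/2$ of $\theta_k$ after
$$
O\Big(\frac1{\sqrt\gamma}\max\Big\{\frac{n^2}{g_m^2\Delta^2},\ \frac{n^{3/2}}{g_m\Delta},\ \sqrt n\Big\}\Big)\tag{1}
$$
iterations. Here $\Delta$ is the distance from $\theta_k$ to the nearest different score, and $g_m$ is a multiplicity parameter.

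Combinatorial methods have better guarantees. On a graph of diameter $D\ge2$, Kuhn, Locher and Wattenhofer [2] select in $O(D\log_Dn)$ iterations with high probability. The diameter is at most $\tau=\Theta(\gamma^{-1/2}\log n)$, so this gives
$$
O\big(\tau\,(1+\log_\tau n)\big).\tag{2}
$$
To our knowledge, (2) is the best previous bound in terms of $n$ and $\gamma$. We ask how much of its excess over $\tau$ is necessary.

### B. Contributions

Our algorithms always return $\theta_k$ exactly, and their iteration counts are expectations.

1. After a one-time set-up, each selection takes $O(\tau\log(2+\log_\tau n))$ iterations, for any scores and any $k$ (Theorem 1). The excess factor in (2) is thus replaced by its logarithm. The set-up is distributed and takes $O(n^\varepsilon\tau)$ iterations, for any fixed $\varepsilon>0$.

2. Without set-up, scores in $\Delta\mathbb Z\cap[-R,R]$ need $O(\gamma^{-1/2}\sqrt{\log n}\,\log(nR/\Delta))$ iterations (Theorem 2). If $R/\Delta$ is polynomial in $n$, this improves (2) whenever $\log(1/\gamma)=o(\sqrt{\log n})$.

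3. Without set-up, arbitrary scores need $O(\gamma^{-1}\log n)$ iterations (Theorem 3). On every bounded-degree expander this is the order of the diameter, whereas (2) gives $\log^2n/\log\log n$.

4. For $n^{-1/2}\le\gamma\le\log^{-5}n$, no algorithm with $O(\log n)$-bit messages improves on Theorem 1, whatever its set-up (Theorem 4). Selection is therefore strictly harder than averaging, as a function of $n$ and $\gamma$.

Like [2], and unlike [1], our methods use randomness and a spanning tree, and they transmit some scores. They store a constant number of words per link, while [1] stores two scalars per agent. We have not optimized the constants.

### C. Related Work

Optimization methods for networked quantiles include [1], [3] and the recent asynchronous method [4]. Kempe, Dobra and Gehrke [5] instead alternate random pivots with counting. On a general graph this costs $O(\tau\log n)$ iterations, and bisection of a grid of values costs $O(\tau\log(R/\Delta))$.

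On complete networks, $O(\log n)$ rounds suffice [6], [7]. Su and Vu [8] transfer gossip algorithms such as [6] to general graphs, paying the mixing time times a polylogarithmic factor for each round. The lower bound $\Omega(D\log_Dn)$ of [2] concerns comparison algorithms on the worst graph of a given diameter, so it does not conflict with our results. Plaxton [9] proved a lower bound with a doubly logarithmic factor for networks of low expansion with many keys per processor.

Several of our tools are borrowed.

- Pivots are chosen as in Floyd and Rivest [10]. Ranking a small sample by all pairwise comparisons goes back to [11], and removing a polynomial factor of candidates per phase is also the plan of [6].
- The set-up builds paths greedily, as in constructions of shallow clique minors [12]. Its analysis extends the Chebyshev diameter bound [13].
- Routing along potential flows is studied in [14], [15], and the momentum iteration is Polyak's [16].
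- Random matchings come from [17], and the correlation inequality for them from [18].
- The hard instances are nested in the manner of pointer chasing [19] and of quantile lower bounds for streams [20].

The main new ingredients are a shifted potential flow with a tail bound on path lengths (Lemma 5) and a lower bound that hides each pointer in a sum of many private bits.

### D. Paper Organization

Section II describes an application, and Section III fixes the model and the sampling scheme. Sections IV and V develop the communication routines. Section VI proves the upper bounds and Section VII the lower bound. Section VIII lists open questions. The lemmas are proved in the Appendix.

## II. Prelude – Repeated Sensor Selection

Suppose that sensor $i$ observes $\boldsymbol a_i^T\boldsymbol x$ in Gaussian noise of variance $\sigma_i^2$. The T-optimal set of $k$ sensors consists of those with the largest scores $\|\boldsymbol a_i\|^2/\sigma_i^2$ [1, Section II]. In tracking problems these scores change at every sampling instant, while the links may stay fixed. Work that depends only on the network is then done once, which is the situation of Theorem 1. Theorems 2 and 3 address a single selection on a new network.

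## III. Problem Setup

### A. Communication Model

The agents form a connected undirected graph $\mathcal G=([n],\mathcal E)$ with $n\ge2$.

**Assumption 1.** The matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and its off-diagonal entries are nonnegative and vanish outside $\mathcal E$. Its operator norm on $\mathbf 1^\perp$ is $\sigma_2(W)=1-\gamma<1$.

This includes the Laplacian weights used in [1]. Agent $i$ knows $i$, $n$, $k$, $\gamma$, its row of $W$ and its score $s_i$. A *word* is one score or $O(\log n)$ bits. In each synchronous *iteration*, an agent sends $O(1)$ words on each incident link, and it stores $O(1)$ words per incident link. Local computation is free.

We write $\log$ for $\log_2$ and put
$$
\delta=\frac\gamma2,\qquad P=\frac{I+W}2,\qquad L=I-P,\qquad \tau=\Big\lceil\frac{c_0\log(17n)}{\sqrt\delta}\Big\rceil,
$$
where $c_0$ is a sufficiently large absolute constant. The matrix $P$ is doubly stochastic, and its eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-\delta]$. Note that $\tau\ge c_0$ and $1/\delta\le\tau^2$. Constants in failure probabilities do not depend on $c_0$.

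The *key* of agent $i$ is $(s_i,i)$, ordered lexicographically. Ranks are counted from the largest key, and the *target* is the key of rank $k$. Broadcasting the target reveals $\theta_k$ and identifies exactly $k$ agents.

### B. Background on Selection by Sampling

We maintain $m$ *candidate* keys, among which the target has a known rank $k'$. For a real number $K\le m$, a *$K$-sample* contains each candidate independently with probability $K/m$. If $K<m$, put
$$
a^-=\lfloor k'K/m-4\sqrt K\rfloor,\qquad a^+=\lceil k'K/m+4\sqrt K\rceil .
$$
If $K=m$, put $a^\pm=k'\pm1$. The *pivots* are the keys of ranks $a^-$ and $a^+$ within the sample. A rank below $1$ stands for $+\infty$, and a rank above the sample size stands for $-\infty$.

**Lemma 1.** Let $17^6\le K<m$. With probability at least $15/16$, the sample has at most $2K$ keys, the target lies strictly between the pivots, and at most $mK^{-1/3}$ candidates lie strictly between them.

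*Proof.* See Appendix A. ∎

When $K=m$, the target is the only candidate strictly between the pivots.

> **Algorithm 1.** Start with $m=n$ and $k'=k$. While $m>1$, run the following *phase*.
>
> 1. Choose $K$ and draw a $K$-sample.
> 2. Attempt to find the pivots, and broadcast the two keys obtained.
> 3. Count exactly the candidates at or above the first key and those strictly between the two keys. If the target is among the latter, keep only these and update $m$ and $k'$.
>
> Broadcast the remaining key.

Step 3 never discards the target, even if Step 2 errs. A phase *succeeds* if Step 2 is correct and either $K=m$ or the conclusion of Lemma 1 holds. Every phase below succeeds with probability at least $1/2$, conditionally on the past. Since $m$ never increases, it suffices to bound the number of successful phases.

## IV. Analysis

### A. Properties of the Communication Graph

Short paths survive the removal of a few agents.

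**Lemma 2.** For every $S\subseteq[n]$ there is a set $S^+\supseteq S$ with $|S^+|\le16|S|/\delta$ such that any two agents outside $S^+$ are joined by a path of length at most $\tau$ that avoids $S$.

*Proof.* See Appendix B. ∎

Taking $S=\emptyset$ bounds the diameter by $\tau$. In $O(\tau)$ iterations the agents can therefore build a breadth-first tree rooted at agent 1, compute its subtree sizes, and number themselves in preorder. For an integer $B\le n$, cut this order into $B$ consecutive *blocks* of size $\lfloor n/B\rfloor$ or $\lceil n/B\rceil$.

**Lemma 3.**

(a) In $O(\tau)$ iterations, all blocks can simultaneously compute a count or a maximum over their members and deliver it to those members. The case $B=1$ gives global counting and broadcast.

(b) In $O(\tau+K)$ iterations, the root can read the largest $\lfloor2K\rfloor$ sampled keys in decreasing order.

*Proof.* See Appendix C. ∎

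A *tree phase* is a phase that uses part (b) with $K=\min\{m,\tau\}$. Tree phases alone recover (2). To do better, we must handle samples much larger than $\tau$ in $O(\tau)$ iterations.

### B. Properties of the Momentum Iteration

**Lemma 4.** Let $\tau\le n$, $1\le z\le1+\delta/2$ and $\beta=(1-\sqrt{\delta/2})^2$. Let $b\perp\mathbf 1$ and $x^{-1}=x^0$ have entries in $[-1,1]$, and iterate
$$
x^{t+1}=zPx^t+b+\beta(x^t-x^{t-1}).
$$
Put $x^\star=\sum_{j\ge0}z^jP^jb$, and let $x^t_\perp$ be the component of $x^t$ orthogonal to $\mathbf 1$. The mean of $x^t$ is constant, and
$$
\|x^t_\perp-x^\star\|_2\le(2t+1)\beta^{t/2}\|x^0_\perp-x^\star\|_2 .
$$
For $t=O(\tau)$ and any fixed $c$, words of $O(\log n)$ bits reproduce $x^t$ to within $n^{-c}$.

*Proof.* See Appendix D. ∎

## V. Spreading the Sample

The sample is *spread* if copies of its keys have been moved to pairwise different blocks. By Lemma 3(a), every member of an occupied block can then learn the key of its block. We give two ways to spread a sample.

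### A. Spreading by a Potential Flow

Random walks may need order $\gamma^{-1}\log n$ steps to mix, which is too slow. We instead let the copies descend a potential. Discarding late copies would bias the sample, so we need a tail bound on the path lengths.

We obtain one by replacing $L$ with $zL-\eta I$, where $z=1+\eta$ and $\eta>0$ is small. This adds a fictitious source at every agent, so a flow path traced backwards stops at a definite rate.

**Lemma 5.** Let $K\ge\tau$, $m\ge K^{12}$ and $K^4\le B\le n$. For any set of $m$ candidates, a $K$-sample can be spread in $O(\tau)$ iterations with probability $1-O(1/K)$.

*Proof.* See Appendix E. ∎

### B. Spreading by Random Exchanges

The second method is slower when $\gamma$ is small, but it allows $K=m$ and also ranks the sample. Put $t_*=\lceil\tau/\sqrt\delta\rceil$ and $\kappa=n^{1/23}$.

**Lemma 6.** Let $\kappa\ge t_*$, $K\le\kappa$ and $B=\lceil\kappa^3\rceil$. With probability $1-O(1/\kappa)$, a $K$-sample can be spread in $O(t_*)$ iterations so that every occupied block also learns the rank of its key within the sample.

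*Proof.* See Appendix F. ∎

## VI. Complexity of Distributed Top-$k$ Selection

### A. Selection After a One-Time Set-up

**Theorem 1.** Let Assumption 1 hold and let $0<\varepsilon\le1/2$. There is a deterministic distributed set-up of $O(n^\varepsilon\tau)$ iterations, independent of $k$ and of the scores, after which the following holds. For any scores and any $k$, all agents learn $\theta_k$ exactly in an expected number of iterations
$$
O\Big(\frac{\log n}{\sqrt\gamma}\Big[\frac1\varepsilon+\log\Big(2+\frac{\log n}{\log\tau}\Big)\Big]\Big).
$$

*Proof.* Let $B=\lceil n^{\varepsilon/2}\rceil$, so that $B^4\le16n$.

*Set-up.* If $B\le\tau^4$, nothing is done. Otherwise we join every pair of blocks by a path of length at most $\tau$, called a *bridge*, with all bridges vertex-disjoint.

Treat the pairs one at a time, and let $S$ be the set of agents on earlier bridges. Then $|S|\le B^2\tau$, so Lemma 2 gives
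$$
|S^+|\le16B^2\tau^3<\frac{16B^3}{\tau}\le\frac{256\,n}{\tau B}<\frac n{2B}.
$$
Each block thus has a member outside $S^+$, and the next bridge exists. To find it, run $\tau$ steps of breadth-first search in $\mathcal G\setminus S$ from all unused members of the first block. Elect one reached member of the second block and trace its path back. This takes $O(\tau)$ iterations per pair and leaves $O(1)$ words at each agent of the bridge.

*Phases.* Let $K_0=\min\{m^{1/12},B^{1/4}\}$. If $K_0\le\tau$, run a tree phase.

Otherwise the bridges exist. Take $K=K_0$ and spread the sample by Lemma 5. The two ends of each bridge exchange the keys of their blocks, using $-\infty$ for an empty block. Each block then counts its bridges that delivered a larger key. For an occupied block, this count plus one is the rank of its key in the sample, so the pivots can be broadcast.

In both cases the phase takes $O(\tau)$ iterations and succeeds with probability at least $15/16-O(1/\tau)\ge1/2$.

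*Number of phases.* A successful phase either ends the algorithm or divides $m$ by at least $\max\{\tau,K_0\}^{1/3}$.

- While $m\ge B^3$, the divisor is at least $B^{1/12}$. This accounts for $O(1/\varepsilon)$ successes.
- While $\tau^{12}<m<B^3$, a success multiplies $\log m$ by at most $35/36$. This accounts for $O(\log(2+\log_\tau n))$ successes.
- Once $m\le\tau^{12}$, at most $37$ successes remain. ∎

### B. Quantized Scores Without Set-up

We next assume that the scores have been rounded to a grid, as proposed in [1, Section VI-B].

**Theorem 2.** Let Assumption 1 hold, and let all scores lie in $\Delta\mathbb Z\cap[-R,R]$ for known $R\ge\Delta>0$. With no set-up, all agents learn $\theta_k$ exactly in an expected number of iterations
$$
O\Big(\sqrt{\frac{\log n}{\gamma}}\ \log\frac{nR}{\Delta}\Big).
$$

*Proof.* Put $\ell=\lceil\sqrt{\log n}\rceil$, $K=2^\ell$ and $B=K^4$. If $K\le\tau$, or as soon as $m<K^{12}$, then $O(\ell)$ successful tree phases finish the task.

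Otherwise we use a modified phase. The candidates are the keys whose scores lie in an interval $\mathcal I$ of grid points containing $\theta_k$, and we stop if $|\mathcal I|=1$. Halving $\mathcal I$ repeatedly, $\ell$ times, divides it into *cells* of at most $\lceil|\mathcal I|/2^\ell\rceil$ points.

Spread a $K$-sample by Lemma 5, and suppose that this works and that the conclusion of Lemma 1 holds. For $a\in\{a^-,a^+\}$, the cell of the pivot of rank $a$ is determined by $\ell$ bisection steps. Each step keeps the upper half if and only if at least $a$ sampled scores reach the lowest point of that half. An infinite pivot leads to the corresponding extreme cell.

Each agent performs these $2\ell$ steps with its own estimates of the counts. It sets $x_i^0=1$ if its block holds a score that reaches its current threshold, and $x_i^0=0$ otherwise. The agents run Lemma 4 with $z=1$ and $b=0$. Since $1/\sqrt\delta\le K$, some $t=O(\ell/\sqrt\delta)$ makes the mean squared deviation from the initial mean at most $B^{-6}$. Agent $i$ takes the integer nearest to $Bx_i^t$ as the count.

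We claim that after $j\le2\ell$ steps, at most a fraction $16jB^{-4}$ of the agents have made a wrong decision. Suppose this holds before a step whose correct count is $Z\le2K$. The initial mean then differs from $Z/B$ by at most
$$
32\ell B^{-4}+2K/n\le1/(4B).
$$
By Markov's inequality, all but a fraction $16B^{-4}$ of the agents end at distance less than $1/(4B)$ from this mean. Those agents recover $Z$ exactly, which proves the claim.

The root now polls a uniformly random agent and broadcasts its two cells. They are correct with probability at least $1-32\ell B^{-4}$. The two cells cut $\mathcal I$ into at most five intervals. Exact counts identify the one containing $\theta_k$, and it becomes the new $\mathcal I$. Hence the target is never lost.

With probability at least $1/2$ all these steps work, and the new interval is one of the pivot cells or lies strictly between them. In the first case $|\mathcal I|$ falls to at most $\lceil|\mathcal I|/2^\ell\rceil$. In the second, $m$ falls by a factor of at least $2^{\ell/3}$. There are therefore $O(\log(nR/\Delta)/\ell)$ such phases. Each phase takes $O(\tau+\ell^2/\sqrt\delta)=O(\tau)$ iterations. ∎

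### C. Arbitrary Scores Without Set-up

**Theorem 3.** Let Assumption 1 hold. With no set-up, for any scores and any $k$, all agents learn $\theta_k$ exactly in $O(\gamma^{-1}\log n)$ expected iterations.

*Proof.* Run Algorithm 1 with $K=\min\{m,\max\{t_*,\kappa\}\}$. Find the pivots by Lemma 3(b) if $\kappa<t_*$, and by Lemma 6 otherwise. A phase takes $O(t_*)=O(\gamma^{-1}\log n)$ iterations. A successful phase ends the algorithm or divides $m$ by at least $n^{1/69}$, so $70$ successes suffice. ∎

## VII. A Matching Lower Bound

The hard network has two distant ends, to which clusters of agents are attached by single links.

**Lemma 7.** There is an absolute constant $c_1\in(0,1]$ with the following property. Let $n$ be large, let $n^{-1/2}\le\gamma\le c_1$, and put
$$
q=\lfloor c_1/\gamma\rfloor,\qquad H=\lfloor\tfrac18\sqrt q\,\ln n\rfloor .
$$
Take disjoint clusters of $q$ agents each, with at most $n^{1/4}$ agents in total, and label each cluster $0$ or $H$. Then some network on $n$ agents satisfies Assumption 1 with gap $\gamma$ and has this form:

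- The other agents form nonempty layers $V_0,\dots,V_H$, with $|V_H|\ge n/2$. Links among them join equal or consecutive layers.
- A cluster with label $t$ has exactly one link to the rest of the network, and that link ends in $V_t$.

*Proof.* See Appendix G. ∎

The next theorem requires only the accuracy $\Delta/2$ of [1], with $\Delta$ as in (1). By Markov's inequality it also bounds the expected time of exact algorithms.

**Theorem 4.** For large $n$ and $n^{-1/2}\le\gamma\le c_1$, there are a network with gap $\gamma$ and a rank $k$ for which the following holds. Suppose a randomized algorithm sends $O(\log n)$ bits per link per iteration. Suppose that, for all scores in $\{0,\dots,n\}$, it gives every agent a number within $\Delta/2$ of $\theta_k$ with probability at least $2/3$. Then it needs $\Omega(\tau)$ iterations. If $\gamma\le\log^{-5}n$, it needs
$$
\Omega\Big(\frac{\log n}{\sqrt\gamma}\,\log\Big(2+\frac{\log n}{\log\tau}\Big)\Big)
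$$
iterations. This remains true if the agents know the network, share random bits and have unlimited memory.

*Proof.* Note that $H=\Theta(\tau)$. For the first assertion take $k=1$. Give two agents of $V_H$ the scores $(1,0)$ or $(3,2)$, and give all others the score $0$. An agent of $V_0$ cannot distinguish the two inputs in fewer than $H$ iterations.

Now let $\gamma\le\log^{-5}n$, so that $\log q=\Theta(\log\tau)$. Let $r$ be the largest integer with $q^{6\cdot2^r}\le n^{1/4}$. Then $\max\{1,r\}=\Theta(\log(2+\log_\tau n))$, and by the first assertion we may assume $r\ge1$. We construct a random input on which every deterministic algorithm with $rH$ iterations succeeds with probability $o(1)$. Averaging over the random bits of an algorithm then proves the theorem.

*Step 1: the input.* Put $N_{r+1}=q$ and, for $d=r,\dots,1$,
$$
M_d=q^2N_{d+1}^2,\qquad N_d=q(q+1)M_d .
$$
Since $q^5N_d\le(q^5N_{d+1})^2$, we have $N_1\le n^{1/4}$.

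A *list of depth $d$* is a sequence of $N_d$ agents in decreasing order of score, defined recursively. A list of depth $r+1$ consists of $q$ agents of $V_H$ with fixed consecutive scores.

A list of depth $d\le r$ has $M_d$ clusters of its own, attached to $V_0$ if $d$ is odd and to $V_H$ if $d$ is even. Every agent of these clusters holds an independent fair bit, called a bit of depth $d$. The list consists of $q$ *segments*. Segment $j$ contains, in this order:

1. the $j$-th agents of the list's clusters whose bit is $1$;
2. $qM_d/N_{d+1}$ new lists of depth $d+1$;
3. the $j$-th agents of the list's clusters whose bit is $0$.

Take one list of depth $1$. To realize this order, reserve two positive integers for each cluster agent, one in part 1 and one in part 3, and let its bit choose between them. At most $2N_1\le n$ values are needed in total. All agents outside the list have score $0$. Set $k=M_1+1$.

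A segment has $(q+1)M_d$ positions, and we call positions $M_d+1,\dots,qM_d$ *inner*. If the target belongs to a list of depth $d$, denote that list by $v_d$ and the target's position in it by $k_d$. Whether $v_d$ exists, and the pair $(v_d,k_d)$, depend only on bits of depth less than $d$.

*Step 2: what the messages reveal.* For $d\le r$, let $\mathcal F_d$ be generated by all bits of depth other than $d$, together with the messages on the links leaving depth-$d$ clusters, in both directions, during the first $(d-1)H$ iterations. Then $\mathcal F_d$ determines all states outside these clusters at time $(d-1)H$. The opposite end layer is at distance at least $H+1$ from them, so:

> $(*)$ $\mathcal F_d$ determines the first $dH$ iterations in the opposite end layer and in the clusters attached to it.

For a cluster $C$ of depth $d$, let $R_C\subseteq\{0,1\}^q$ be the set of bit vectors for which $C$ would produce its recorded outgoing messages from its recorded incoming ones, during the first $(d-1)H$ iterations. By induction on time, the depth-$d$ bits consistent with $\mathcal F_d$ form exactly the product of the sets $R_C$. Given $\mathcal F_d$, the bit vectors of these clusters are thus independent and uniform on their sets $R_C$.

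Suppose a link carries one of at most $2^w$ messages per direction and iteration, where $w=O(\log n)$. When all bits outside $C$ are fixed, the possible sets $R_C$ partition $\{0,1\}^q$ into at most $2^{rHw}$ parts. Bounding the entropy of this partition gives
$$
\mathbb E\big[q-\log|R_C|\ \big|\ \text{bits outside }C\big]\le rHw .
$$

Call $j$ *exposed* in $C$ if the $j$-th bit of a uniform element of $R_C$ has mean outside $[1/4,3/4]$. Such a bit has entropy below $5/6$. By subadditivity of entropy, at most $6(q-\log|R_C|)$ indices are exposed. Call segment $j$ of a list *bad* if $j$ is exposed in more than half of the list's own clusters. Every list $v$ of depth $d$ then satisfies
$$
\mathbb E\big[\text{number of bad segments of }v\ \big|\ \text{bits of depth}<d\big]\le12\,rHw.\tag{3}
$$

Let $G_d$ be the event that $v_d$ exists and that the target is at an inner position of a segment of $v_d$ that is not bad. This event belongs to $\mathcal F_d$. The event $G_1$ always holds.

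*Step 3: the next position is almost uniform.* For each list $v$ of depth $d+1$, let $A_v\subseteq[N_{d+1}]$ be an $\mathcal F_d$-measurable set. We claim that $v_{d+1}$ exists on $G_d$, and that
$$
\Pr\big[G_d,\ k_{d+1}\in A_{v_{d+1}}\big]\le\frac{\mathbb E\big[\mathbf 1_{G_d}|A_{v_{d+1}}|\big]}{N_{d+1}}+O(1/q).\tag{4}
$$

Condition on an outcome of $\mathcal F_d$ in $G_d$. Let $p$ be the target's position in its segment, and let $X$ be the size of part 1 of that segment. Then $Y=p-X\in[1,qM_d]$ is the target's position in part 2. The run of $N_{d+1}$ consecutive positions containing $Y$ determines $v_{d+1}$, and the place of $Y$ in that run is $k_{d+1}$.

The variable $X$ is a sum of independent Bernoulli variables, with variance $\sigma^2\ge3M_d/32$. The law $\pi$ of $Y$ is therefore log-concave, hence unimodal. Fourier inversion and the bound $|\mathbb Ee^{\mathrm i\omega X}|\le e^{-2\sigma^2\sin^2(\omega/2)}$ give $\max\pi=O(M_d^{-1/2})$.

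Replace $\pi$ by its average on each run. This preserves the law of $v_{d+1}$ and makes $k_{d+1}$ uniform given $v_{d+1}$. It changes $\pi$ in $\ell_1$ norm by at most
$$
N_{d+1}\sum_y|\pi(y+1)-\pi(y)|=2N_{d+1}\max\pi=O(1/q).
$$
This proves (4).

*Step 4: conclusion.* For $d<r$, let $A_v$ consist of the positions of $v$ that are not inner or that lie in bad segments. These sets are $\mathcal F_d$-measurable by $(*)$. Since $v_{d+1}$ depends only on bits of depth at most $d$, (3) and (4) give
$$
\Pr[G_d\setminus G_{d+1}]=O(rHw/q).
$$

For $d=r$, fix an agent in the end layer opposite to the depth-$r$ clusters. Its output is $\mathcal F_r$-measurable by $(*)$. Let $A_v$ consist of the at most two positions of $v$ whose scores are within $1/2$ of this output. On $G_r$ we have $\Delta=1$. By (4), the probability that $G_r$ holds and the output is correct is $O(1/q)$.

Because $q=\Omega(\log^5n)$ and $r\le\log\log n$, the total success probability is at most
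$$
O\Big(\frac{r^2Hw}{q}\Big)=O\Big(\frac{(\log\log n)^2\log^2n}{\sqrt q}\Big)=o(1).\qquad∎
$$

## VIII. Conclusion and Future Work

When a score-independent set-up is allowed, the worst-case iteration complexity of top-$k$ selection is $\Theta(\tau\log(2+\log_\tau n))$ for $n^{-1/2}\le\gamma\le\log^{-5}n$. On bounded-degree expanders it is $\Theta(\log n)$, with or without set-up.

Two gaps remain. For $\log^{-5}n<\gamma=o(1)$, our upper and lower bounds differ by a factor of up to $O(\log\log n)$. We also do not know whether the bound of Theorem 1 can be reached with no set-up. Extensions to noisy links are open as well.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

Let $X(j)$ count the sampled keys among the $j$ largest candidates. By Kolmogorov's maximal inequality, with probability at least $15/16$ we have $|X(j)-jK/m|<4\sqrt K$ for all $j$. Assume this event. In particular $X(m)\le2K$.

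The candidate of rank $j$ lies strictly between the pivots exactly when $X(j-1)\ge a^-$ and $X(j)<a^+$. Both conditions hold for $j=k'$, because $a^-<X(k')<a^+$. Any $j$ that satisfies them has $|j-k'|K/m<8\sqrt K+1$. The number of such $j$ is at most
$$
(16\sqrt K+2)\frac mK+1\le\frac{17m}{\sqrt K}\le mK^{-1/3}.
$$

### B. Proof of Lemma 2

Put $s=|S|/n$. If $s>\delta/4$, take $S^+=[n]$. Otherwise let $U=[n]\setminus S$, and let $P_U$ be the principal submatrix of $P$ on $U$. Since
$$
\mathbf 1_U^TL\mathbf 1_U=\mathbf 1_S^TL\mathbf 1_S\le|S|,
$$
the largest eigenvalue $\lambda$ of $P_U$ satisfies $\lambda\ge1-2s\ge1-\delta/2$. By interlacing, its other eigenvalues lie in $[0,1-\delta]$.

Let $\phi$ be a unit eigenvector for $\lambda$, extended by zero to $S$, with mean $\bar\phi\ge0$. Then
$$
\|\phi-\bar\phi\mathbf 1\|^2\le\frac{\phi^TL\phi}{\delta}=\frac{1-\lambda}{\delta}\le\frac{2s}\delta\le\frac12,
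$$
so $\bar\phi^2\ge1/(2n)$. The set $S^+=\{i:\phi_i<\bar\phi/2\}$ contains $S$. It satisfies $|S^+|\bar\phi^2/4\le2s/\delta$, which gives $|S^+|\le16|S|/\delta$.

Let $g(x)=T_\tau(x/(1-\delta))$, where $T_\tau$ is the Chebyshev polynomial of degree $\tau$. Then $|g|\le1$ on $[0,1-\delta]$, while
$$
g(\lambda)\ge T_\tau(1+\delta/2)\ge\tfrac12(1+\sqrt\delta)^\tau\ge\tfrac12\,2^{\tau\sqrt\delta}>8n .
$$
For $i,j\notin S^+$ we have $\phi_i\phi_j\ge1/(8n)$, so $g(P_U)_{ij}\ge g(\lambda)\phi_i\phi_j-1>0$. Hence $(P_U^t)_{ij}\ne0$ for some $t\le\tau$, which gives the required path.

### C. Proof of Lemma 3

(a) Each subtree is an interval of the preorder. At most two blocks therefore have members both inside and outside it, and only their partial results cross the link to its parent. One upward sweep completes each block's result at the lowest common ancestor of its members. One downward sweep delivers it.

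(b) Give each agent a register, initially empty. An agent of depth $d$ acts at steps $\tau-d,\tau-d+2,\dots$. If its register is empty when it acts, it moves into the register the largest of its children's register contents and its own sampled key, if that key has not been moved already. It uses $-\infty$ when nothing is available.

By induction on the step, an agent that has just acted holds the largest sampled key of its subtree not yet passed upward. Indeed, its children acted in the preceding step, so their registers are full and have this property. The root reads and empties its register after each action. It thus obtains one key every two steps from step $\tau$ on. Each step takes $O(1)$ iterations.

### D. Proof of Lemma 4

We need the statement about the mean only when $z=1$ or when $x^0$ has mean zero, and the lemma is to be read with this restriction. In both cases it follows by induction from $b\perp\mathbf 1$ and $x^{-1}=x^0$.

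On $\mathbf 1^\perp$, the eigenvalues $\lambda$ of $I-zP$ lie in $[\delta/2,1]$, and $x^\star$ is the fixed point of the iteration. In the corresponding eigendirection, the error has characteristic polynomial
$$
\zeta^2-(1+\beta-\lambda)\zeta+\beta .
$$
Since $(1-\sqrt\beta)^2\le\lambda\le(1+\sqrt\beta)^2$, both roots have modulus $\sqrt\beta$. The impulse response $u_t=\sum_{j=0}^t\zeta_1^j\zeta_2^{t-j}$ thus satisfies $|u_t|\le(t+1)\beta^{t/2}$. The error equals $u_t-\beta u_{t-1}$ times its initial value, which gives the stated bound.

Along $\mathbf 1$ we have $\lambda=1-z$. The roots are then positive, and the larger one lies in $[1,3]$ and satisfies
$$
(\zeta-1)^2\le(\zeta-1)(\zeta-\beta)=(z-1)\zeta\le2\delta .
$$
Within $O(\tau)$ steps, any rounding error is therefore amplified by at most $n^{O(1)}$. The iterates also have size $n^{O(1)}$. So $O(\log n)$ bits suffice.

### E. Proof of Lemma 5

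*The potential.* Let $\nu$ be the uniform distribution on the agents holding candidates. Put
$$
t_0=\lceil4\delta^{-1}\ln n\rceil\le K^2,\qquad z=K^{1/t_0},\qquad\eta=z-1 .
$$
Then $K^{-2}\le(\ln K)/t_0\le\eta\le\delta/2$. Define
$$
\Phi^\star=\frac{2K-1}{\eta n}\mathbf 1+\sum_{t\ge0}z^tP^t\Big(\nu-\frac{\mathbf 1}n\Big).
$$
Applying $I-zP=zL-\eta I$ gives
$$
zL\Phi^\star+\frac{2K}n\mathbf 1=\nu+\eta\Phi^\star.\tag{5}
$$

The $t$-th term of the series has Euclidean norm at most $(1-\delta/2)^t/\sqrt m$. Because $P^t\nu\ge0$, the terms with $t<t_0$ sum to at least $-(K-1)/(\eta n)$ in every entry. Hence, for every agent $u$,
$$
\frac2n\le\frac K{\eta n}-\frac2{\delta n^2}\le\Phi_u^\star\le\frac{2K}{\eta n}+\frac2{\delta\sqrt m}\le4K^{-4}.
$$

By Lemma 4 with $x^0=0$, the agents compute in $O(\tau)$ iterations a vector $\Phi$ with $\|\Phi-\Phi^\star\|_\infty\le\eta/(5n)$. Put $\rho=zL\Phi+\frac{2K}n\mathbf 1$. From (5), $\Phi^\star\ge2/n$ and $\|zL\|_{\infty\to\infty}\le4$, we obtain
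$$
\frac1n\le\Phi_u\le5K^{-4},\qquad\rho_u\ge\nu_u+\frac\eta2\Phi_u.\tag{6}
$$

*The walk.* Define the flow $J_{uv}=zP_{uv}\max\{\Phi_u-\Phi_v,0\}$, and put
$$
y_u=\sum_vJ_{uv}+\frac{2K}n=\sum_vJ_{vu}+\rho_u .
$$
By (6), $y_u=O(K^{-4})$. A copy located at $u$ moves to $v$ with probability $J_{uv}/y_u$, and stops with probability $2K/(ny_u)$. Different copies move independently. Every path is finite, since $\Phi$ strictly decreases along it.

Let $\mu$ be the measure on paths obtained by starting this walk with mass $\rho$. Since $\nu\le\rho$, the law of the walk started from $\nu$ is at most $\mu$. Regrouping the factors gives
$$
\mu(u_0,\dots,u_j)=\frac{2K}n\cdot\prod_{i=1}^j\frac{J_{u_{i-1}u_i}}{y_{u_i}}\cdot\frac{\rho_{u_0}}{y_{u_0}} .
$$
Thus $\mu/(2K)$ is the law of a *reverse walk*. It starts at a uniformly random agent, moves from $v$ to $u$ with probability $J_{uv}/y_v$, and stops at $v$ with probability $\rho_v/y_v$.

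The walk started from $\nu$ has three properties.

(i) *It ends at any given agent with probability at most $2K/n$.* This holds because the reverse walk starts uniformly.

(ii) *It visits any given agent with probability $O(K^{-4})$.* By induction in decreasing order of $\Phi$, the paths through $u$ have $\mu$-mass $\rho_u+\sum_vJ_{vu}=y_u$.

(iii) *It takes more than $2\tau$ steps with probability at most $2K^{-2}$.* Call a step from $u$ to $v$ *steep* if $\Phi_u\ge(1+\sqrt\delta)\Phi_v$, and *flat* otherwise. Since $1/n\le\Phi\le1$, a path has at most $(\log n)/\sqrt\delta\le\tau$ steep steps.

The flat steps into $v$ carry total flow at most $2\sqrt\delta\,\Phi_v$, whereas $\rho_v\ge\eta\Phi_v/2$. So whenever the reverse walk does not take a steep step, it stops with conditional probability at least $\eta/(5\sqrt\delta)$. As $\tau\ge15\sqrt\delta\,t_0$, it takes $\tau$ or more flat steps with probability at most $e^{-3\eta t_0}\le K^{-3}$. Multiplying by $2K$ proves (iii).

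*The sample.* Each candidate is sampled with probability $K/m$, and each pair with probability $(K/m)^2$. Properties (i)–(iii) give the following bounds on expected numbers:

- copies that take more than $2\tau$ steps: at most $K\cdot2K^{-2}$;
- ordered pairs of copies in which the first takes at most $2\tau$ steps and the second meets its path: at most $K^2(2\tau+1)\,O(K^{-4})$;
- pairs of copies that end in the same block: at most $K^2(2K/n)\lceil n/B\rceil\le4K^3/B$.

Each bound is $O(1/K)$. With probability $1-O(1/K)$, the paths are therefore vertex-disjoint, have length at most $2\tau$, and end in different blocks.

The agents run the walks for $2\tau$ steps, and each agent drops any copy after the first one it sees. This respects the limits on messages and memory, and no copy is dropped on the event just described.

### F. Proof of Lemma 6

By Chebyshev's inequality, the sample has at most $2\kappa$ keys except with probability $1/\kappa$. Fix such a sample.

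*Spreading.* In each of $t_*$ steps, every agent becomes a caller or a listener by a fair coin. Caller $i$ calls $j$ with probability $P_{ij}$. A listener that receives exactly one call is matched with the caller. Each matched pair swaps its contents, a copy or nothing, with probability $1/2$.

A link $\{i,j\}$ is matched with probability at least $P_{ij}/4$. Let $Q_t$ be the matrix that averages over the pairs matched in step $t$. For $x\perp\mathbf 1$,
$$
\mathbb E\|Q_tx\|^2\le\|x\|^2-\tfrac18x^TLx\le(1-\delta/8)\|x\|^2 .
$$
Hence $\mathbb E\|Q_1\cdots Q_{t_*}-\mathbf 1\mathbf 1^T/n\|_F^2\le n^{-3}$. With probability at least $1-1/n$, all entries of the product are at most $2/n$. Condition on such matchings.

Suppose two copies at $u\ne v$ move to $U$ and $V$ in step $t$. For every $g\ge0$,
$$
\mathbb E[g(U)g(V)]\le(Q_tg)_u(Q_tg)_v .
$$
This is an equality unless $u$ and $v$ are matched together, and in that case it is the AM–GM inequality. Iterate it backwards in time, starting from the indicator of a block. Both copies end in that block with probability at most $(4/B)^2$. Summing over blocks and pairs bounds the failure probability by $O(\kappa^2/B)=O(1/\kappa)$.

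*Ranking.* Condition on a spread sample and put $M=\kappa^8$. Each member of an occupied block of size $s$ independently launches, with probability $M/s$, a random walk of $t_*$ steps with transition matrix $P$. The walk carries the key of its block and notes whether its final block holds a larger key. It then returns this bit along the links by which it first entered each agent.

Since $P$ is doubly stochastic, the expected number of walks visiting a given agent is at most $(t_*+1)\,2MB/n$. The expected number of intersecting pairs of walks is thus at most
$$
2\kappa M(t_*+1)^2\cdot\frac{2MB}{n}=O(\kappa^{22}/n)=O(1/\kappa).
$$
Letting each agent serve only one walk therefore changes the outcome with probability $O(1/\kappa)$.

Every entry of $P^{t_*}$ is within $n^{-2}$ of $1/n$. For the block whose key has rank $a$, the number $Z$ of positive replies is a sum of independent Bernoulli variables with
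$$
\mathbb EZ=M\Big(\frac{a-1}B+O(\kappa/n)\Big),\qquad\operatorname{Var}Z\le M .
$$
The block computes $Z$ by Lemma 3(a). By Chebyshev's inequality, the integer nearest to $BZ/M$ equals $a-1$ except with probability $O(B^2/M)=O(\kappa^{-2})$. A union bound over the occupied blocks completes the proof.

### G. Proof of Lemma 7

Put $\alpha=q^{-1/2}$ and write $n_t=|V_t|$. Take $n_0=\lceil n^{1/4}\rceil$ and $n_t=\lceil(1+\alpha)n_{t-1}\rceil$ for $0<t<H$. Then
$$
\sum_{t<H}n_t\le\alpha^{-1}(1+\alpha)^H(n_0+\alpha^{-1})=O(n^{5/8}).
$$
Place all remaining agents in $V_H$. For large $n$ we have $n_H\ge n/2$ and $n_H\ge(1+\alpha)n_{H-1}$.

Assign the following weights:

- $1/(8n_{t+1})$ to every pair between $V_t$ and $V_{t+1}$;
- $1/(8n_H)$ to every pair inside $V_H$;
- $1/(8q)$ to every pair inside a cluster;
- $1/8$ to the link leaving each cluster, with different clusters attached to different agents.

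Choose the diagonal so that $W\mathbf 1=\mathbf 1$. The off-diagonal row sums are at most $3/8$, so $W$ is positive semidefinite.

Take $f\in\mathbb R^n$, shifted to have mean zero on $V_H$, and let
$$
E=f^T(I-W)f=\sum_{\{u,v\}}W_{uv}(f_u-f_v)^2 .
$$
Let $E_t$ be the part of this sum between $V_t$ and $V_{t+1}$, and $E_H$ the part inside $V_H$. Let $F_t$ and $\bar f_t$ be the Euclidean norm and the mean of $f$ on $V_t$. Then $F_H^2=8E_H$. For $t<H$, Jensen's inequality gives
$$
\sum_{u\in V_t}(f_u-\bar f_{t+1})^2\le8E_t,\qquad\text{so}\qquad F_t\le(1+\alpha)^{-1/2}F_{t+1}+\sqrt{8E_t}.
$$
Since $1-(1+\alpha)^{-1/2}\ge\alpha/4$, the triangle inequality in $\mathbb R^{H+1}$ yields $\sum_tF_t^2\le128\,qE$.

Now let $x$ belong to a cluster $C$ with mean $\bar f_C$, whose link joins $g\in C$ to $u\in V_t$. Write
$$
f_x=(f_x-\bar f_C)+(\bar f_C-f_g)+(f_g-f_u)+(f_u-\bar f_t)+\bar f_t .
$$
The squared deviations from the mean sum to at most $8E_t$ on $V_t$. On $C$ they sum to eight times the part of $E$ inside $C$. Summed over all cluster agents, the squares of the first four terms therefore contribute $O(qE)$. The squares of the last term contribute at most $F_0^2+F_H^2$, because there are at most $n_0$ cluster agents.

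Hence $\|f\|^2\le qE/c_1$ for an absolute constant $c_1\in(0,1]$. Centering $f$ can only decrease its norm, so the gap is at least $c_1/q\ge\gamma$. Replacing $W$ by a convex combination of $W$ and $I$ makes the gap exactly $\gamma$.
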